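# Past the Square-Root Barrier: The Optimal Width of State Space Models for Function Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

Function composition is a basic test of reasoning for state space models (SSMs). The known lower bounds compress a table of $n$ entries into one $d\times d$ matrix, so at logarithmic precision they stop at width $\sqrt n$. We pass this barrier and determine the optimal width for real-valued tables, with piecewise analytic gates, arbitrary readouts and unlimited precision. First, the best layer of width $d$ answers a query $f(g(x))$ with probability $\Theta(\min\{1,d^{3/2}/n\})$, so the optimal width is $\Theta(n^{2/3})$. The construction also solves the finite problem with $O(\log n)$-bit integers. Second, we compose $K$ interpolated tables exactly with $L$ layers. For fixed $K$ and $L$, the optimal total width is constant if $K<L$, is $\Theta(\sqrt n)$ if $L\le K<2L$, and is $(\lfloor K/L\rfloor-1)n+O(\sqrt n)$ if $K\ge 2L$. A nonlinear recurrence needs only two coordinates for this task. The proofs use tensor powers and transcendence degree in place of communication complexity.

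## 1 Introduction

State space models update their memory by maps that are affine in the previous state. This makes them fast to train, but it obstructs tasks in which one lookup determines the address of the next. The simplest such task is function composition (Peng et al., 2024): the prompt gives an argument $x$ and the tables of $g$ and $f$, and asks for $f(g(x))$.

Zubić, Soldá, Sulser and Scaramuzza (2025) proved that one layer of width $d$ and precision $p$ needs $(d^2+d)p\ge n\log n$ on domains of size $n$. They conjectured that constant depth does not suffice for iterated composition, and they set aside continuous domains such as $[1,n]$. Zubić, Li, Wang and Scaramuzza (2026) then proved $d^2p=\Omega(n/L^3)$ for $L$ layers and $L+3$ functions. They also showed that $K+1$ layers of width one can compose $K$ functions.

Both lower bounds let a player summarize a table by the affine map it induces on the state. A player can always send the table itself, so this method cannot prove more than $d=\Omega(\sqrt n)$ at logarithmic precision. We ask how much further the bounds can go, and make two contributions:

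1. **One layer.** If $f$ has real values, a layer of width $d$ succeeds with probability at most $5(d+1)^{3/2}/n$, whatever its readout (Theorem 1). A construction matches this up to a constant factor (Theorem 2). It also shows that the bound for the original finite problem can never be raised above order $n^{2/3}$ at precision $O(\log n)$.

2. **Every depth.** We extend the tables to the continuum by interpolation. To compose $K\ge 2L$ of them, an $L$-layer SSM needs total width greater than $(\lfloor K/L\rfloor-1)n$, and the leading constant is optimal. For fixed $K$ and $L$, square-root width is the right order exactly when $L\le K<2L$ (Theorem 3).

Our lower bounds for arbitrary readouts use real-valued tokens and a regularity condition on the gates. They need no bound on precision, but they are not formal strengthenings of the bit-counting bounds. For finite-valued tables and unrestricted gates, we prove the $n^{2/3}$ lower bound for a class of readouts that contains the one in our construction.

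## 2 Background

We write $[n]=\{1,\dots,n\}$. Tables are listed in the order of their arguments, so each token is a single number. Arithmetic is exact.

**Definition 1 (SSM).** An $L$-layer SSM has widths $d_1,\dots,d_L\ge1$, fixed initial states, and updates
$$h^\ell_t=A^\ell_t h^\ell_{t-1}+b^\ell_t\in\mathbb R^{d_\ell}.$$
The *gates* $A^\ell_t,b^\ell_t$ are functions of $t$, the $t$-th token, and the lower states $h^1_t,\dots,h^{\ell-1}_t$. The *readout* is any measurable function of the final states and the argument $x$. We put $D_\ell=d_1+\dots+d_\ell$ and call $D=D_L$ the *total width*.

As in Zubić et al. (2026), the gates absorb embeddings, residual connections and feed-forward blocks of any size. The readout absorbs a closing question about $x$ and any chain of thought generated after the prompt.

**Definition 2 (Tame SSM).** A map is *piecewise analytic* if it is real-analytic on an open set of full measure. An SSM is *tame* if, after any fixed prefix that is followed only by real-valued tokens, every later gate is a piecewise analytic function of the tokens read since that prefix.

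**Remark.** On a connected open set, an analytic function vanishes either identically or on a closed null set. Branching on a sign therefore preserves piecewise analyticity, and networks built from analytic operations, ReLUs and hard thresholds are tame. Some condition of this kind is necessary, since unrestricted gates could interleave the digits of the whole prompt in one real number.

We use the constant rank theorem in the following form. Suppose the Jacobian of an analytic map has constant rank near a point. Then locally the map is a function of any maximal set of its coordinates with independent gradients. Its level set through the point is a manifold whose tangent space is the kernel of the Jacobian.

## 3 One Layer Needs Width $n^{2/3}$

The prompt is $x,g(1),\dots,g(n),f(1),\dots,f(n)$, where $x\in[n]$, $g:[n]\to[n]$ and $f:[n]\to\mathbb R$. For example, $g$ may give each person's city and $f$ each city's temperature. In a random prompt all entries are independent, $x$ and $g$ are uniform, and each value of $f$ has law $\mu$.

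**Theorem 1.** *Consider one layer of width $d$, and let $\varepsilon=5(d+1)^{3/2}/n$.*

*(a) If $\mu$ has a density and the layer is tame, every readout returns $f(g(x))$ with probability at most $\varepsilon$. This holds even if the readout is also given $g$.*

*(b) Let $\mu$ have finite support and variance $\sigma^2>0$, and let the gates be arbitrary. Every readout that is affine in the state, with coefficients depending arbitrarily on $(x,g)$, has mean squared error at least $(1-\varepsilon)\sigma^2$.*

The proof runs the layer on many arguments at once, with a common $g$ and a separate copy of $f$ for each argument. All these runs use the same matrix for $g$. Their tensor product is then a polynomial in few variables, and it spans a small space.

**Lemma 1.** *Let $e_1,\dots,e_n$ be orthonormal vectors in a Euclidean space $\mathcal H$, and let $M_1,\dots,M_m:\mathbb R^m\to\mathcal H$ be linear. Take any $u_1,\dots,u_n\in\mathbb R^m$ and any matrices $G_g\in\mathbb R^{m\times m}$, indexed by $g:[n]\to[n]$. Let $\rho(x,g)$ be the squared length of the projection of $e_{g(x)}$ onto*
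$$W_{x,g}=\operatorname{span}\{M_iG_gu_x:i\in[m]\}.$$
*Then $\mathbb E_{x,g}\,\rho(x,g)\le 5m^{3/2}/n$.*

*Proof.* Fix $S\subseteq[n]$ of size $k$. Let $V_S\subseteq\mathcal H^{\otimes S}$ be spanned by the tensors
$$\bigotimes_{x\in S}M_{i_x}Gu_x,\qquad (i_x)\in[m]^S,\quad G\in\mathbb R^{m\times m}.$$
For fixed $(i_x)$, this tensor is a homogeneous polynomial of degree $k$ in the $m^2$ entries of $G$, and it lies in the span of its coefficients. Hence
$$\dim V_S\le m^k\binom{m^2+k-1}{k}.$$

For every $g$, the space $V_S$ contains $\bigotimes_{x\in S}W_{x,g}$. So the projection of $\bigotimes_{x\in S}e_{g(x)}$ onto $V_S$ has squared length at least $\prod_{x\in S}\rho(x,g)$. For random $g$, this tensor is uniform on $n^k$ orthonormal vectors, whose squared projections sum to at most $\dim V_S$. Therefore
$$\mathbb E_g\prod_{x\in S}\rho(x,g)\le\frac{m^k}{n^k}\binom{m^2+k-1}{k}.$$

For $0<\lambda<1$, the binomial series gives $\binom{m^2+k-1}{k}\le\lambda^{-k}(1-\lambda)^{-m^2}$. Summing over $S$ and using $\binom nk\le n^k/k!$, we get
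$$\mathbb E_g\prod_{x\in[n]}(1+\rho(x,g))\le(1-\lambda)^{-m^2}e^{m/\lambda}.$$
With $\lambda=1/(1+\sqrt m)$, the right side is at most $\exp(m+2m^{3/2})\le\exp(3m^{3/2})$. Since $1+\rho\ge2^\rho$ on $[0,1]$, Jensen's inequality gives $n\ln2\cdot\mathbb E\rho\le3m^{3/2}$. ∎

*Proof of Theorem 1.* Append a constant coordinate $1$ to the state and put $m=d+1$. The final state is then $F(f)G_gu_x$, where $u_x$ is the state after $x$, and $G_g$ and $F(f)$ are the products of the update matrices over the two tables.

(a) Let $J_{x,g}(f)$ be the Jacobian of the final state with respect to $f$. By tameness, $F$ is analytic on an open set of full measure. On each component of that set, the rank of $J_{x,g}$ is maximal outside a closed null set. There are finitely many pairs $(x,g)$, so all these ranks are locally constant on an open set $\Omega$ of full measure.

Fix $f\in\Omega$. Apply Lemma 1 with the standard basis of $\mathcal H=\mathbb R^n$ and with $M_i(v)=\nabla_f(F(f)v)_i$. Then $W_{x,g}$ is the row space of $J_{x,g}(f)$. It contains $e_{g(x)}$ for at most an $\varepsilon$ fraction of the pairs $(x,g)$.

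It remains to show that the readout fails almost surely in the other case. Fix $(x,g)$, put $y=g(x)$, and take a point of $\Omega$ at which $e_y$ is outside the row space. Choose a maximal set of state coordinates with independent gradients. Together with $f(y)$, they extend to a local coordinate system. On a small box in these coordinates, the whole state is constant along every line in the $f(y)$ direction. The readout is correct at no more than one point of each line, so by Fubini's theorem it is correct on a null subset of the box. Countably many boxes cover all the points in question.

(b) Take $\mathcal H=L^2(\mu^n)$ and $e_y=(f(y)-\mathbb Ef(y))/\sigma$. Let $M_i(v)$ be the function $f\mapsto(F(f)v)_i$. Then $W_{x,g}$ consists of the affine functions of the state. The least mean squared error given $(x,g)$ is $\sigma^2(1-\rho(x,g))$, and Lemma 1 applies. ∎

The obstruction survives when the state is read with finite accuracy.

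**Corollary 1.** *Let $f\in[0,1]^n$. Suppose the final state is $C^2$ in $f$, with second derivatives of norm at most $\Lambda$ along unit directions. Suppose the readout sees this state with an adversarial error of norm at most $\eta$, where $0<\eta\le\Lambda/8$. If $10(d+1)^{3/2}\le n$, every readout has worst-case error at least $\sqrt{\eta/\Lambda}$.*

*Proof.* Apply Lemma 1 to the Jacobians at the center $f_0$ of the cube. Some pair $(x,g)$ has $\rho(x,g)\le1/2$. The kernel of its Jacobian thus contains a unit vector $\xi$ with $\xi_{g(x)}\ge1/\sqrt2$. Put $\delta=\sqrt{2\eta/\Lambda}\le1/2$. By Taylor's theorem, the states for $f_0\pm\delta\xi$ are both within $\eta$ of the state for $f_0$. Their correct answers differ by at least $2\sqrt{\eta/\Lambda}$. ∎

We next show that the exponent cannot be improved.

**Theorem 2.** *For every integer $s\ge1$ there is a layer of width $(2s+1)^2$ that answers every prompt if $s^3\ge n$, and otherwise answers a random prompt with probability at least $s^3/(2n)$. The layer is tame, and its readout has the form in Theorem 1(b). If $f$ takes values in $[n]$, all gates and states have integer entries of $O(\log n)$ bits.*

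The layer looks up a whole block of arguments containing $x$. It then stores $f$ on every block that their images touch.

*Proof.* Let $n'=\min(n,s^3)$. Split $[n]$ into $s^2$ blocks of size at most $\lceil n/s^2\rceil$, and let $\alpha(i)$ be the block of $i$. Split $[n']$ into $s^2$ blocks of size at most $s$, and let $\beta(j)$ be the block of $j$.

For a prime $P\in(n,2n]$, consider the integer vectors $(1,i,\dots,i^{R-1})\bmod P$ with $i\in[n]$. Any $R$ or fewer of them are independent modulo $P$, and hence over $\mathbb R$. Call them $\psi_i$ for $R=4s$ and $\phi_i$ for $R=2s^2$.

The state holds $x$ and four registers $a,c\in\mathbb R^{s^2}$, $w\in\mathbb R^{4s}$ and $v\in\mathbb R^{2s^2}$, all initially zero. Each of the following updates is affine in the state.

- On the token $x$, store $x$ and set $a_{\alpha(x)}=1$.
- On a token $g(i)\le n'$, add $g(i)a_{\alpha(i)}\psi_i$ to $w$, and add $a_{\alpha(i)}$ to $c_{\beta(g(i))}$.
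- On a token $f(j)$ with $j\le n'$, add $f(j)c_{\beta(j)}\phi_j$ to $v$.

Let $I=\{i:\alpha(i)=\alpha(x),\ g(i)\le n'\}$, and suppose that $x\in I$ and $|I|\le2s$. Then $w=\sum_{i\in I}g(i)\psi_i$ is the only representation of $w$ with at most $2s$ terms, so it reveals $g(x)$. The set $Q=\{j\le n':c_{\beta(j)}>0\}$ contains $g(x)$ and has at most $2s^2$ elements. Since
$$v=\sum_{j\in Q}c_{\beta(j)}f(j)\phi_j,$$
the answer is a linear function of $v$ whose coefficients are determined by $c$ and $g(x)$.

If $s^3\ge n$, both conditions on $I$ always hold. Otherwise $x\in I$ with probability $s^3/n$. The number of other elements of $I$ is independent of this event given $x$, and it has mean at most $s$. By Markov's inequality it is below $2s$ with probability at least $1/2$. Finally, for values in $[n]$, all entries are integers of size polynomial in $n$. ∎

Thus the domain size that one layer can handle is of order $d^{3/2}$, although its matrices have $d^2$ entries.

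Corollary 1 is also tight up to a logarithm. There are $\pm1$ matrices $\Phi$ with $O(s^2\log n)$ rows such that $\|\Phi y\|\ge\|y\|$ for all $2s^2$-sparse $y$ (Baraniuk et al., 2008). Use their columns as the $\phi_j$, with $s=\lceil n^{1/3}\rceil$. For $\eta<1/2$, rounding recovers the integer registers, and least squares recovers the answer to within $\eta$.

## 4 Deep Models Need Room for Whole Tables

We turn to iterated composition on a continuous domain. Put $\omega=\pi/(n+1)$. We extend a table $f\in\mathbb R^n$ to the real line by trigonometric interpolation:
$$f(z)=\sum_{k=1}^n\hat f_k\sin(k\omega z),\qquad \hat f_k=\frac2{n+1}\sum_{i=1}^nf(i)\sin(k\omega i).$$
The map $f\mapsto\hat f$ is the invertible discrete sine transform, and the extension agrees with the table on $[n]$. Equivalently, $f(z)=\sum_if(i)\kappa_i(z)$ for fixed analytic functions $\kappa_i$.

The prompt consists of a real number $x$ followed by $K\ge1$ real tables $f_1,\dots,f_K$. With $z_0=x$ and $z_j=f_j(z_{j-1})$, the answer is $z_K$. When all tokens lie in $[n]$, this is the usual iterated composition problem. A nonlinear recurrence solves it with two coordinates: $z_{j-1}$ and a running sum.

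**Theorem 3.** *Let $D^*$ be the least total width of a tame $L$-layer SSM that computes $z_K$ exactly. Put $r=\lfloor K/L\rfloor$ and $s=\lceil\sqrt{n+1}\rceil$.*

*(i) If $r=0$, then $D^*=L$.*

*(ii) If $r=1$, then*
$$\min\{n/2,\ (K+1-L)\sqrt{n/2}\}\le D^*\le L+4s(K+1-L).$$

*(iii) If $r\ge2$, then*
$$(r-1)n+1\le D^*\le(r-1)n+(4s+1)L.$$
*For $L=1$ the lower bound in (iii) is an equality. All the lower bounds hold even if the model is correct only on some nonempty open set of prompts.*

We prove the lower bounds here and the upper bounds in Section 5. The idea is that a layer's Jacobian with respect to later tables is affine in the state it had before reading them. The gradient of the answer involves nested exponentials, and a finite state is algebraically unrelated to almost all of these. We rely on the following theorem.

**Lemma 2 (Ax, 1971).** *If $y_1,\dots,y_N\in\mathbb C[[z]]$ have no constant term and are linearly independent over $\mathbb Q$, then the field $\mathbb C(y_1,\dots,y_N,e^{y_1},\dots,e^{y_N})$ has transcendence degree at least $N+1$ over $\mathbb C$.*

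Write $\chi(z)=\exp(\sqrt{-1}\,\omega z)$. For an $r$-tuple of tables $\Theta\in\mathbb R^{rn}$, let $\Theta^{(q)}$ be the composition of its first $q$ functions, with $\Theta^{(0)}(z)=z$.

**Lemma 3.** *There are $r$-tuples $\Theta_1,\Theta_2,\dots$ of nonzero tables with two properties. Every nonempty open subset of $\mathbb R^{rn}$ contains $\Theta_\nu$ for infinitely many $\nu$. The entire functions $\chi$ and $\chi\circ\Theta_\nu^{(q)}$, for $\nu\ge1$ and $q\in[r]$, are algebraically independent over $\mathbb C$.*

*Proof.* Enumerate the open boxes with rational corners. Choose $\Theta_\nu$ in the $\nu$-th box, one table at a time, so that $z$ and all the functions $\Theta_\nu^{(q)}$ remain linearly independent over $\mathbb Q$.

To see that this is possible, note that these functions vanish at $0$, so those already chosen are nonconstant. The map $f\mapsto f\circ\Theta_\nu^{(q-1)}$ is therefore injective. The rational span of the earlier functions is countable, so only countably many tables are excluded, and the zero table is among them.

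Now take $z$ and the functions from the first $N$ tuples. Multiply them by $\sqrt{-1}\,\omega$ and apply Lemma 2. The resulting field has transcendence degree at least $rN+2$. Each $\Theta_\nu^{(q)}$ is a Laurent polynomial in $\chi\circ\Theta_\nu^{(q-1)}$. The field is thus generated by $z$ and the $rN+1$ exponentials, so these generators are algebraically independent. ∎

Fix a tame SSM and an open box of prompts on which it is correct. All prefixes below come from this box.

**Definition 3.** The value $z_j$ is *hidden from $\ell$ layers* if there is a set of prefixes $(x,f_1,\dots,f_j)$ on which $z_j$ takes uncountably many values while the first $\ell$ layers always end in the same states. For $\ell\ge1$ we also require $x$ to be constant on this set.

In particular, $z_0$ is hidden from $0$ layers. The next lemma handles one more layer at the cost of a few tables.

**Lemma 4.** *Suppose that $z_j$ is hidden from $\ell-1$ layers and that $j+r\le K$. Then $z_{j+r}$ is hidden from $\ell$ layers in each of the following cases:*

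*(a) $r=1$ and $d_\ell^2+D_\ell<n$;*

*(b) $r\ge2$ and $D_\ell\le(r-1)n$.*

*Proof.* Let $\mathcal Z$ be the uncountable set of values of $z_j$. For each $z\in\mathcal Z$ pick one of the prefixes with that value, and let $u(z)\in\mathbb R^{d_\ell}$ be the state of layer $\ell$ after it. We assume nothing about the function $u$.

Let $\Theta$ denote the next $r$ tables. The lower layers start them in the same states for every $z$. Their trajectories, and hence the gates of layer $\ell$, depend only on $\Theta$. After these tables, the joint state of the first $\ell$ layers is therefore
$$H(z,\Theta)=T(\Theta)\begin{pmatrix}u(z)\\1\end{pmatrix},\qquad
T(\Theta)=\begin{pmatrix}0&h(\Theta)\\ A(\Theta)&b(\Theta)\end{pmatrix},\tag{1}$$
where $h(\Theta)$ lists the lower states. By tameness, $T$ is analytic on a nonempty open set $Y$ of admissible tuples. It suffices to find one $z\in\mathcal Z$ and a curve in $Y$ along which $H(z,\Theta)$ is constant and $\Theta^{(r)}(z)$ is not.

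(a) The map $T$ has at most $d_\ell^2+D_\ell<n$ nonzero entries. Near a point where its Jacobian has maximal rank, it is constant along a curve with nonzero velocity $\xi\in\mathbb R^n$. The interpolant of the table $\xi$ has countably many zeros, so $\xi(z)\ne0$ for some $z\in\mathcal Z$. This number is the derivative of $\Theta^{(1)}(z)$ along the curve.

(b) We use the sine coefficients as coordinates on $Y$, and proceed in three steps.

*Step 1: choosing $z$.* Take the tuples from Lemma 3 that lie in $Y$. Let $E_0\subset\mathbb C$ be the field generated by $\sqrt{-1}$, $\omega$, the coordinates of these tuples, and all first partial derivatives of the entries of $T$ at these tuples. This field is countable.

By Lemma 3, every nonzero polynomial over $E_0$ in the functions $\chi$ and $\chi\circ\Theta_\nu^{(q)}$ is a nonzero entire function. There are countably many such polynomials, each with countably many zeros. We can therefore fix $z\in\mathcal Z$ such that the numbers
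$$w_0=\chi(z),\qquad w_{\nu,q}=\chi(\Theta_\nu^{(q)}(z))$$
are algebraically independent over $E_0$.

*Step 2: choosing the tables.* Let $E=E_0(w_0,u(z))$. Call $\nu$ *bad* if $w_{\nu,1},\dots,w_{\nu,r}$ are algebraically dependent over $E$.

Suppose there are $B$ bad indices. Adjoin $u(z)$ and their $Br$ numbers to $E_0(w_0)$. This extension has transcendence degree at least $Br$ by Step 1, and at most $d_\ell+B(r-1)$ by badness. Hence $B\le d_\ell$.

The Jacobian of $H(z,\cdot)$ attains its maximal rank on a nonempty open subset of $Y$. This subset contains $\Theta_\nu$ for some $\nu$ that is not bad. Fix this $\nu$, write $w_q=w_{\nu,q}$, and let $J$ be the $D_\ell\times rn$ Jacobian at $\Theta_\nu$. By (1), **every entry of $J$ lies in $E$**.

*Step 3: the gradient of the answer.* Let $\theta_{q,k}$ be the $k$-th sine coefficient of the $q$-th table of $\Theta_\nu$. Define the nonzero Laurent polynomials
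$$S_k(w)=\frac{w^k-w^{-k}}{2\sqrt{-1}},\qquad C_q(w)=\frac\omega2\sum_{k=1}^nk\,\theta_{q,k}(w^k+w^{-k}).$$
By the chain rule, the gradient $\gamma$ of $\Theta\mapsto\Theta^{(r)}(z)$ at $\Theta_\nu$ has entries
$$\gamma_{q,k}=S_k(w_{q-1})\prod_{q'=q+1}^rC_{q'}(w_{q'-1}).$$

We claim that $\gamma_{1,1}$ and the $(r-1)n$ entries with $q\ge2$ are linearly independent over $E$. Since $\nu$ is not bad, we may treat $w_1,\dots,w_{r-1}$ as indeterminates over $E$. Consider the commuting substitutions $w_i\mapsto1/w_i$ for $i\in[r-1]$.

The entry $\gamma_{1,1}$ is fixed by all of them, and it is nonzero because $S_1(w_0)$ is a nonzero element of $E$. For $q\ge2$, the entry $\gamma_{q,k}$ changes sign under the inversion of $w_{q-1}$ and is fixed by the other inversions. Different values of $q$ thus give different joint eigenspaces. For a fixed $q\ge2$, the entries are independent because $S_1,\dots,S_n$ are. This proves the claim.

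If $\gamma=a^{\mathsf T}J$ for some $a\in\mathbb R^{D_\ell}$, then all entries of $\gamma$ lie in the $E$-span of the $D_\ell$ entries of $a$. Since $D_\ell\le(r-1)n$, this contradicts the claim. So some $\xi\in\ker J$ has $\gamma\cdot\xi\ne0$. By the constant rank theorem, the level set of $H(z,\cdot)$ contains a curve through $\Theta_\nu$ with velocity $\xi$. This is the required curve. ∎

*Proof of the lower bounds in Theorem 3.* No $z_j$ with $j\le K$ can be hidden from all $L$ layers. Otherwise, extend its prefixes by fixed nonzero tables. Their interpolants have countable fibers, so $z_K$ still takes uncountably many values, while $x$ and the final states are constant.

For (iii), suppose $D\le(r-1)n$. Applying Lemma 4(b) $L$ times hides $z_{rL}$ from all layers. Since $rL\le K$, this is a contradiction.

For (ii), suppose $D<n/2$, and let $W$ be the number of layers with $d_\ell^2>n/2$. Use Lemma 4(b) with two tables for each of these layers, and Lemma 4(a) for each of the others. If $L+W\le K$, this hides $z_{L+W}$ from all layers. Hence $W\ge K+1-L$, which gives the bound.

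For (i), every layer has width at least one. ∎

## 5 A Shared Buffer Attains the Bound

A layer of constant width advances the computation by one table, and a layer of width $O(\sqrt n)$ advances it by two. Any further tables are copied into a buffer that all layers reuse.

*Proof of the upper bounds in Theorem 3.* Regard $x$ as block $0$ and $f_j$ as block $j$. Since $K+1\le L(r+1)$, we can split the blocks into at most $L$ consecutive *stages* of at most $r+1$ blocks each.

Layer $\ell$ is responsible for stage $\ell$. It has registers $Z\in\mathbb R$ and $U,V\in\mathbb C^s$, indexed from $0$, which change only during that stage. Initially $Z=0$, $V=0$, and every $U_a=1$. Layer $1$ also holds a buffer of $(r-1)n$ coordinates.

Suppose stage $\ell$ starts at block $j$. If $j\ge1$, assume inductively that, throughout block $j$, the value $z_{j-1}$ is an analytic function of the lower states.

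*First block.* On the token $f_j(i)$, let $\delta=f_j(i)\kappa_i(z_{j-1})$. If $j=0$, let $\delta=x$. Add $\delta$ to $Z$ and multiply each $U_a$ by $\chi(as\delta)$. After the block,
$$Z=z_j,\qquad U_a=\chi(asz_j).$$

*Second block.* On the token $f_{j+1}(i)$, add to each $V_b$ the quantity
$$\frac{2f_{j+1}(i)}{n+1}\sum_{a:\ 1\le as+b\le n}\sin((as+b)\omega i)\,U_a.$$
After the block, $V_b=\sum_a(\hat f_{j+1})_{as+b}U_a$. Every $k\in[n]$ is uniquely of the form $as+b$ with $0\le a,b<s$, so
$$z_{j+1}=\operatorname{Im}\sum_{b=0}^{s-1}\chi(bZ)V_b.$$

*Remaining blocks.* Copy these tables, at most $r-1$ of them, into the buffer.

Each update is affine in the layer's own state and has analytic gates. The last value of the stage is an analytic function of $Z$, $V$ and the buffer. The buffer is not written during the first block of the next stage, so the inductive assumption holds there. After the last stage, the readout obtains $z_K$.

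For $r\ge2$, the total real width is at most $(r-1)n+(4s+1)L$. For $r\le1$ there is no buffer, and a stage of one block needs only $Z$. If $r=1$, we use $L$ stages, exactly $K+1-L$ of which have two blocks. If $r=0$, every stage has one block and the unused layers have width one. This gives the three upper bounds.

Finally, let $L=1$ and $K\ge2$. Keep only $Z$ and a buffer of size $(K-1)n$. On reading $x$, write $\kappa_1(x),\dots,\kappa_n(x)$ into the buffer. Use these numbers to accumulate $Z=z_1$ during the first table, and then overwrite the buffer with $f_2,\dots,f_K$. The width is $(K-1)n+1$. ∎

## 6 Related Work

**Function composition.** Peng et al. (2024) introduced the task for Transformers. The closest results to ours are the square-root bounds of Zubić et al. (2025, 2026). The width-one pipeline in Theorem 3(i) is the construction of the latter paper, adapted to interpolated tables. For facts stored in weights, Nichani et al. (2024) show that a linear associative memory holds about $d^2$ associations, and Ravfogel et al. (2026) study multi-hop recall in Transformers. Our tables arrive in the prompt.

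**Expressive power of affine recurrences.** Merrill et al. (2024) place common SSMs in $\mathsf{TC}^0$. Heo et al. (2026) give Lie-algebraic obstructions for layers with commuting generators. Lizaire et al. (2026) separate second-order RNNs from stacks of time-invariant linear recurrences of any fixed size. Our bounds are quantitative and allow dense transitions that depend on the input and on time. We treat the update as exactly affine. Nowak et al. (2026) show that finite-precision semantics can make it nonlinear.

**Origins of the techniques.** Jacobian bounds on real-valued communication go back to Abelson (1980), and Lemma 4(a) is an argument of that kind. Handling one layer at a time follows the round-by-round analysis of pointer chasing (Nisan and Wigderson, 1993). The monomial count in Lemma 1 is in the spirit of Shoup and Smolensky (1997) and Raz (2010).

Transcendence degree is a classical tool in algebraic complexity (Bürgisser et al., 1997). The preprint *Arithmetic Tensor Geometry and the Cost of Sharing Information* (2026) uses the real Schanuel inequality to bound linear realizations of a single nonlinear orbit. Theorem 2 is inspired by batch codes (Ishai et al., 2004) and sparse recovery. The splitting of frequencies in Section 5 is the baby-step giant-step method of Paterson and Stockmeyer (1973).

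## 7 Conclusion

The square-root bounds for composition count how much information a transition matrix can hold. An SSM is further limited because that matrix acts on a single state vector. For real-valued tables, this raises the width for one-layer composition to $\Theta(n^{2/3})$. For iterated composition with $K\ge2L$, it raises the total width to $(\lfloor K/L\rfloor-1)n+O(L\sqrt n)$.

Two questions remain open. For finite-valued tables at logarithmic precision, with both gates and readout unrestricted, the optimal one-layer width is only known to lie between $n^{1/2}$ and $n^{2/3}$. Also, Theorem 3 concerns exact computation, and we have no analogue of Corollary 1 for deep models.
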